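\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,parskip,enumerate}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm E}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ATT}{\mathrm{ATT}}

\title{\Large Treatment Effects under Selection on Fixed Effects\\ and an Unknown Summary of the Past}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider short panels in which treatment is sequentially exchangeable only conditional on an unobserved fixed effect. Untreated outcomes are autoregressive, with unknown time effects and i.i.d.\ shocks of unknown distribution. Treatment effects are unrestricted. Treatment may respond to the fixed effect and to \emph{every} past outcome, provided that the pre-treatment history enters through a continuous $k$-dimensional summary, which the researcher does not know. Under either a non-normality condition or strict overlap, we show that $2k+1$ pre-treatment periods identify the effects on the treated, and that $2k$ periods do not. Without either condition, an additive time effect is still locally identified unless the shocks permit exact Bayesian learning with finite memory. Finally, for normal shocks and a linear selection index, we remove the bias of difference-in-differences by subtracting a multiple of the pre-trend. The multiple is identified whenever pre-trends are distributed differently in the two groups.
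\end{abstract}

\section{Introduction}

Panel data are often used to evaluate treatments that units take up in response to their own experience. Workers enter training after a fall in earnings (Ashenfelter and Card, 1985), and countries tend to democratize after a fall in output (Acemoglu et al., 2019). The same units also differ in permanent traits that affect both outcomes and take-up. Difference-in-differences allows for selection on the permanent traits. Adjustment under sequential exchangeability (Robins, 1986) allows for selection on past outcomes. In general, neither is valid when both kinds of selection are present.

Marx, Tamer and Tang (2024, henceforth MTT) ask whether the dynamic panel methods of Anderson and Hsiao (1982) and Arellano and Bond (1991) fill this gap. With autoregressive untreated outcomes, they identify effects on the treated by assuming that the gains of treated units are mean independent of fixed effects and past shocks. They also show that learning can invalidate parallel trends and sequential exchangeability at once, and that pre-trend tests can miss a failure of parallel trends. They leave open what can be identified when sequential exchangeability holds only given unobservables.

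If both the gains and the feedback from outcomes to treatment are unrestricted, point identification fails (Chamberlain, 2022). We ask how much must be known about the feedback to restore it. The answer is that a bound on its \emph{dimension} suffices.

Say that feedback has dimension $k$ if the pre-treatment history affects treatment through a continuous statistic with $k$ components. The statistic might be a credit score, a moving average, a best past performance, or the state of a forecasting rule. It is unknown, it may involve every lag, and it may interact freely with unobserved heterogeneity. Theorem \ref{thm:main} shows that, with i.i.d.\ shocks and $n$ pre-treatment periods after the initial condition, the effects on the treated are identified when
\[
n\ \geq\ 2k+1,
\]
and that this bound cannot be lowered for any $k\geq1$. Treatment may be staggered or reversible, and nothing is assumed about gains. The case $k=1$ includes selection on fixed effects, sequential randomization on the whole observed history, and single-index adoption rules that combine the two. With three pre-treatment periods, the researcher need not choose among these models.

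The argument rests on a connection with sufficiency. If two explanations of the data disagree about the time effect, then the ratio of their treatment rules is a likelihood ratio for the fixed effect. The two summaries together must therefore encode infinitely many likelihood ratios. As in the Pitman--Koopman--Darmois theorem, $2k$ numbers cannot do this for more than $2k$ observations, except for special shock distributions. We exclude the exceptions either directly or by strict overlap.

The exceptions include normal shocks, which prompts two further questions: (a) What goes wrong in the exceptional cases? (b) What can be done under normality? For (a), Proposition \ref{prop:bayes} shows that local identification fails at every panel length exactly when a Bayesian can learn about the fixed effect with finite memory. For (b), Proposition \ref{prop:normal} identifies the effect under any linear selection index whenever the distribution of pre-trends \emph{differs} between the groups. In that model, only the samples that pass the pre-trend comparison can be beyond repair.

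Earlier work on selection of both kinds uses other restrictions. Short-panel results based on latent variables specify which past outcomes are excluded from the treatment rule, through a Markov assumption or a choice of proxies (Hu and Shum, 2012; Sasaki, 2015; Deaner, 2018). The closest is Ishimaru (2026), who lets treatment respond to the outcome of one designated period and requires conditional independence from the other pre-treatment outcomes. His outcome model is more flexible than ours, whereas we need no excluded outcome. Botosaru and Liu (2026) require the feedback process not to vary with unobserved heterogeneity. Arkhangelsky and Hirshberg (2023) and Zhang (2026) let the number of pre-treatment periods grow. Bonhomme (2025) and Bonhomme, Dano and Graham (2025) characterize the averages and moment conditions that survive unrestricted feedback. To our knowledge, identification from the dimension of feedback alone is new. Among our tools, the deconvolution step is due to Kotlarski (1967), and the topological step follows the treatment of sufficiency by Barndorff-Nielsen and Pedersen (1968). The role of non-normality recalls Reiers{\o}l (1950).

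Section \ref{sec:frame} sets out the model, and Section \ref{sec:id} contains the main result. Section \ref{sec:learn} addresses questions (a) and (b), and Section \ref{sec:conc} discusses limitations. All proofs are in Appendices \ref{app:A} and \ref{app:B}.

\section{A Dynamic Framework with Unobserved Heterogeneity}\label{sec:frame}

We use the notation of MTT and drop unit subscripts. Outcomes $Y_t$ and binary treatments $D_t$ are observed for $t=0,\dots,T$, and superscripts denote histories. No unit is treated through period $n<T$. Potential outcomes $Y_t(d^t)$ have finite second moments, and $Y_t=Y_t(D^t)$. We write $Y_t(0)$ for the never-treated outcome and
\[
\tau_t(d^{t-1})\equiv Y_t(d^{t-1},1)-Y_t(d^{t-1},0)
\]
for the effect of current treatment. Call a function on $\R$ \emph{regular} if it is continuous, and continuously differentiable outside a finite set.

\begin{assumption}[Sequential Exchangeability Given a Fixed Effect]\label{as:ar}
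For $t\geq1$ and every $d^{t-1}$,
\begin{equation}\label{eq:ar}
Y_t(d^{t-1},0)=\gamma Y_{t-1}(d^{t-1})+m_t(\alpha)+\varepsilon_t ,
\end{equation}
where $\alpha$ is a scalar fixed effect and:
\begin{enumerate}[(a)]
\item $m_t(a)=a+\theta_t$ for $t\leq n$, with $\theta_1=0$, and $m_t$ is strictly increasing for $t>n$;
\item $\varepsilon_t$ is independent of $(Y_0,\alpha,\varepsilon^{t-1},D^t)$ and has a density $f$ that does not depend on $t$;
\item $f$ is positive and regular, has mean zero, and has a characteristic function $\chi$ without zeros.
\end{enumerate}
\end{assumption}

All of $\gamma$, $m_t$ and $f$ are unknown, and the joint distribution of $(Y_0,\alpha)$ is unrestricted. The specification in MTT is $m_t(a)=a+\theta_t$ for all $t$, which we call \emph{additive}. Part (a) also allows trends to vary with the fixed effect once treatment becomes available. Part (b) makes the treatment of a not-yet-treated unit independent of its current and future never-treated outcomes, given its history \emph{and} $\alpha$. It is stronger than the mean independence that MTT impose on shocks. In exchange, the effects $\tau_t(\cdot)$ may depend in any way on $\alpha$, on the shocks and on treatment choices.

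Define the quasi-differences and the pre-treatment residuals
\[
U_t\equiv Y_t-\gamma Y_{t-1},\qquad X_s\equiv U_s-\theta_s=\alpha+\varepsilon_s\quad(s\leq n).
\]
Given $\alpha=a$ and $Y_0$, the vector $X\equiv(X_1,\dots,X_n)'$ has density $L(x\mid a)\equiv\prod_{s=1}^n f(x_s-a)$. For $t>n$, let $V_t$ collect $Y_0$ and the variables $m_s(\alpha)+\varepsilon_s$ for $n<s<t$. Then $(X,V_t)$ is an invertible affine transformation of the never-treated path $Y^{t-1}(0)$. We describe selection by the probability of remaining untreated,
\[
p_t(x,v,a)\equiv\Pr\{D^t=0\mid X=x,V_t=v,\alpha=a\}.
\]

\begin{assumption}[Feedback of Dimension $k$]\label{as:k}
For $t>n$, $p_t$ is positive and is continuous in $x$. For each $(t,v)$ there is a continuous map $S:\R^n\to\R^k$ such that $S(x)=S(x')$ implies $p_t(x,v,a)=p_t(x',v,a)$ for all $a$.
\end{assumption}

The map $S$ is not known to the researcher. The assumption does not restrict how $p_t$ depends on $(v,a)$, or how units behave after their first treatment.

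\begin{example}[Treatment rules]\label{ex:rules}
Let $\xi$ collect $\alpha$ and any private signals, costs, anticipated gains and taste shocks, with $(Y_0,\xi)$ independent of $\varepsilon^T$. Subject to positivity and continuity, the following rules satisfy Assumption \ref{as:k}.
\begin{enumerate}[(i)]
\item If treatments are functions of $(Y_0,\xi)$, then $k=0$.
\item If treatments are sequentially randomized given the observed history, then $p_t$ does not depend on $a$. Taking $S=p_t$ gives $k=1$, however complicated the propensity scores are.
\item If there is one adoption date and $D_{n+1}=\phi(S(Y^n),\xi)$ for a continuous scalar score $S$, then $k=1$. The threshold rules in Section 5 of MTT have this form.
\item Suppose a not-yet-treated unit chooses $D_t=\phi_t(Z_{t-1},\xi)$, where the state $Z_t\in\R^k$ includes $Y_t$ and is a continuous function of $(Z_{t-1},Y_t)$, and $Z_0$ is a function of $Y_0$. Then we can take $S=Z_n$. A forward-looking unit that knows $\alpha$ and has state $Y_t$ gives $k=1$. A unit that revises a private belief about $\alpha$ by the Gaussian updating formula, whatever the true $f$, must also track the running sum of its residuals, so $k=2$.\hfill$\square$
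\end{enumerate}
\end{example}

Let $T^*$ be the first treatment date, with $T^*=\infty$ for units that are never treated. By the \emph{effects on the treated} we mean two objects. The first is the collection
\begin{equation}\label{eq:att}
\ATT_t(d^{t-1},y^n)\equiv\E[\tau_t(d^{t-1})\mid D^t=(d^{t-1},1),\,Y^n=y^n],
\end{equation}
whose averages include the targets in Section 3.2 of MTT. The second is the joint distribution of $(Y^T(0),T^*)$, which together with the data gives all event-study and quantile effects by cohort.

A \emph{structure} specifies $\gamma$, the functions $m_t$, and the joint distribution of all random variables above. Two structures are \emph{equivalent} if they give $(Y^T,D^T)$ the same distribution.

\section{Causal Inference under Selection on Fixed Effects and Past Outcomes}\label{sec:id}

\subsection{Identification without Restrictions on Feedback}

Much of the model is identified whatever the treatment rule. Below, the distribution of a random vector \emph{on} an event means the joint probability that the event occurs and the vector falls in a given set.

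\begin{lemma}\label{lem:first}
Under Assumption \ref{as:ar} with $n\geq3$, the data identify $\gamma$, $\theta_1,\dots,\theta_n$, $f$, and the distribution of $(Y_0,\alpha)$. For $t>n$, they also identify the distribution of $(X,V_t,m_t(\alpha))$ on $\{D^t=0\}$, and that of $(Y^n,m_t(\alpha))$ on each event $\{D^t=(d^{t-1},0)\}$.
\end{lemma}

We thus see $\alpha$ in the population, and we see $m_t(\alpha)$ among the untreated. What is missing is the link between the two scales. High outcomes among the untreated could reflect a favorable time effect or favorable selection.

The next proposition describes this ambiguity in the \emph{one-period additive model}, where $T=n+1$ and $m_{n+1}(a)=a+\theta$. In this model we write $D\equiv D_{n+1}$, $p\equiv p_{n+1}$ and $\ATT\equiv\E[\tau_{n+1}\mid D=1]$, and we assume $0<\Pr\{D=1\}<1$. When $\alpha$ has a positive density $g(\cdot\mid y_0)$ given $Y_0=y_0$, the posterior odds of $a+\delta$ against $a$ are
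\[
R_\delta(x,y_0,a)\equiv\frac{g(a+\delta\mid y_0)\,L(x\mid a+\delta)}{g(a\mid y_0)\,L(x\mid a)} .
\]

\begin{proposition}[Sharp Identified Set]\label{prop:set}
Consider the one-period additive model under Assumption \ref{as:ar}, with $g>0$. If $p\leq R_\delta$ almost everywhere, there is an equivalent structure with time effect $\theta-\delta$, treatment rule
\begin{equation}\label{eq:alt}
\widetilde p(x,y_0,a+\delta)=\frac{p(x,y_0,a)}{R_\delta(x,y_0,a)},
\end{equation}
and average effect $\ATT+\delta/\Pr\{D=1\}$. Conversely, when $n\geq3$, every equivalent structure with time effect $\theta-\delta$ satisfies \eqref{eq:alt} almost everywhere, so that $p\leq R_\delta$ is necessary.
\end{proposition}

If $\log f$ and $\log g(\cdot\mid y_0)$ have Lipschitz constant $K$, then $R_\delta\geq e^{-(n+1)K|\delta|}$. In that case \emph{every} structure with $\sup p<1$ is equivalent to structures with an interval of average effects, for every $n$. Independent shocks and many pre-treatment periods are therefore not enough. Okubo (2026, Section 4) describes a related set for a location shift under attrition with refreshment samples, and notes that thin tails collapse it to a point.

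\subsection{Identification with Low-Dimensional Feedback}

The rule \eqref{eq:alt} inherits the complexity of the posterior odds. The following condition guarantees that these odds are complex. Call $f$ \emph{log-independent} if, for any finitely many distinct points $a_j$,
\begin{equation}\label{eq:logind}
\sum\nolimits_j c_j\log f(z-a_j)\ \text{is constant in }z\quad\text{and}\quad\sum\nolimits_jc_j=0
\end{equation}
together imply that every $c_j$ is zero. The normal density fails this condition, but its usual alternatives satisfy it.

\begin{lemma}\label{lem:logind}
A positive continuous density $f$ is log-independent if either (i) $\log f(z)=o(z^2)$ as $|z|\to\infty$, or (ii) $f$ is a finite mixture of normal densities and is not itself normal.
\end{lemma}

Case (i) includes the logistic, Laplace and Student densities.

\begin{assumption}[Non-Normality or Strict Overlap]\label{as:side}
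Either (a) $f$ is log-independent, or (b) $\inf_xp_t(x,v,a)>0$ for each $t>n$ and each $(v,a)$.
\end{assumption}

Condition (a) concerns an object that Lemma \ref{lem:first} already identifies. Condition (b) leaves $f$ free.

\begin{theorem}[The $2k+1$ Threshold]\label{thm:main}
Consider pairs of equivalent structures that satisfy Assumptions \ref{as:ar}--\ref{as:side}, with feedback of dimensions $k$ and $\widetilde k$.
\begin{enumerate}[(a)]
\item If $n\geq3$ and $n>k+\widetilde k$, the two structures have the same $m_t$ and $p_t$ almost surely, and the same effects on the treated.
\item Let $1\leq n\leq k+\widetilde k$, let $f$ satisfy Assumption \ref{as:ar}(c) with $\log f$ Lipschitz, and let $\delta\in\R$. Then the one-period additive model contains such a pair, with shock density $f$, in which all treatment effects are zero in the first structure and $\ATT=\delta/\Pr\{D=1\}$ in the second. Both structures satisfy both parts of Assumption \ref{as:side}.
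\end{enumerate}
In particular, for feedback of dimension $k\geq1$, the effects on the treated are identified with $2k+1$ pre-treatment periods, and in general not with $2k$.
\end{theorem}

The intuition for part (a) is clearest in the additive case. By \eqref{eq:alt}, a rival time effect requires
\[
R_\delta(x,y_0,a)=\frac{p(x,y_0,a)}{\widetilde p(x,y_0,a+\delta)} .
\]
For every $a$, the right side depends on $x$ through the same $k+\widetilde k$ numbers. If $\delta\neq0$, log-independence provides $n$ values of $a$ for which the left sides jointly determine $x$ on some open set. A continuous map into $\R^{k+\widetilde k}$ would then be one-to-one on an open subset of $\R^n$, which is impossible. Part (b) splits the $n$ factors of the likelihood ratio between the two rules.

\begin{remark}
The dimension $k$ need not be specified in advance. If the true dimension is below $n/2$, then by part (a) every equivalent structure with different effects has dimension above $n/2$. Any explanation of the data with the least feedback dimension therefore gives the correct effects. Since $p_t$ is identified, the data also reveal whether selection is on the fixed effect, on past outcomes, or on both.
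\end{remark}

Stationarity of the shocks is used only to obtain Lemma \ref{lem:first} and to handle Assumption \ref{as:side}(b). With a single adoption date it can be dropped.

\begin{proposition}[Time-Varying Shock Distributions]\label{prop:tv}
Let $\varepsilon_t$ have an unknown density $f_t$ satisfying Assumption \ref{as:ar}(c), and replace Assumption \ref{as:side} by log-independence of $f_1,\dots,f_n$. Suppose that time effects are additive, $T\geq n+2$, $T^*\in\{n+1,\infty\}$, $\Cov(Y_0,Y_1-Y_0)\neq0$, and the characteristic function of $\alpha$ given $T^*=\infty$ is nonzero on a dense set. Then Theorem \ref{thm:main}(a) continues to hold.
\end{proposition}

\begin{remark}
The step that links the two scales, Lemma \ref{lem:link} in the appendix, requires neither a scalar $\alpha$ nor additive shocks. It can be used in other latent-variable models once an analogue of Lemma \ref{lem:first} is available.
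\end{remark}

\section{Bayesian Learning and Pre-Trends}\label{sec:learn}

We now drop Assumption \ref{as:side} and work in the one-period additive model.

\subsection{When Learning Conceals Selection}

Fix $f$ as in Assumption \ref{as:ar}. Let $\alpha$ be independent of $Y_0$, with a positive continuous density $g$ of finite variance, so that $R_\delta$ does not depend on $y_0$. Let $\mathcal F_{n,k}$ be the class of structures with these densities that satisfy Assumptions \ref{as:ar} and \ref{as:k}. The time effect of a structure is \emph{locally identified} if it is an isolated point among the time effects of equivalent structures in $\mathcal F_{n,k}$. By Proposition \ref{prop:set}, this is the same as local identification of $\ATT$.

\begin{proposition}[Finite-Memory Learning]\label{prop:bayes}
These three statements are equivalent.
\begin{enumerate}
\item There is a $k$ such that, for every $n\geq3$, the time effect fails to be locally identified at some structure in $\mathcal F_{n,k}$.
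\item The translates of $\log f$ span a finite-dimensional space.
\item There is a $k$ such that, for every $n$, all posterior odds $R_\delta(x,a)$ depend on $x$ only through one continuous map $S:\R^n\to\R^k$.
\end{enumerate}
If they fail, the time effect is locally identified throughout $\mathcal F_{n,k}$ whenever $n\geq\max\{3,2k+1\}$.
\end{proposition}

The equivalence of statements 2 and 3 is the classical link between exponential families and sufficient statistics; see Ferguson (1962) for location families. The new content is statement 1. Selection can imitate a time effect only by responding to the posterior odds, and a rule of fixed dimension can track those odds only if a Bayesian can.

\begin{example}[Selection that no pre-trend comparison detects]\label{ex:logit}
If $f$ and $g$ are normal, then $\log R_\delta$ is affine in $a$ and $\sum_sx_s$. The rule $p=R_\delta/(1+R_\delta)$ is therefore a logit with a linear index, and so is its rival $\widetilde p=1/(1+R_\delta)$ from \eqref{eq:alt}. Both have $k=1$, and their average effects differ by $\delta/\Pr\{D=1\}$ for every $n$. Under both, treatment is independent of all contrasts among $X_1,\dots,X_n$, because these are independent of $(\alpha,\sum_s\varepsilon_s)$.\hfill$\square$
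\end{example}

\subsection{Identification from Unequal Pre-Trends}

For normal shocks and a linear index, the last feature of Example \ref{ex:logit} is present in every failure of identification. Let $c\in\R^n$ be nonzero with entries summing to zero, and define
\[
C\equiv c'X,\qquad B\equiv U_{n+1}-\frac1n\sum_{s=1}^nX_s,\qquad\sigma_C^2\equiv\Var(C).
\]
For a random variable $Q$, write $\Delta_Q\equiv\E[Q\mid D=1]-\E[Q\mid D=0]$. Then $\Delta_B$ is the difference-in-differences estimand for quasi-differenced outcomes, and $\Delta_C$ is a pre-trend gap.

\begin{proposition}[Pre-Trend Correction]\label{prop:normal}
Consider the one-period additive model under Assumption \ref{as:ar}, with $n\geq2$ and normal $f$. Suppose $p(x,y_0,a)$ depends on $x$ only through $\pi'x$ for an unknown vector $\pi$. If $C$ is not independent of $D$, then $\ATT$ is identified and
\begin{equation}\label{eq:corr}
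\ATT=\Delta_B-\kappa\,\Delta_C ,
\end{equation}
where $(\theta,\kappa)$ is the unique pair that satisfies
\begin{equation}\label{eq:stein}
\E\big[(B-\theta)\,w(C)-\kappa\{Cw(C)-\sigma_C^2w'(C)\}\mid D=0\big]=0
\end{equation}
for all functions $w$ with a bounded continuous derivative. If $\Var(C\mid D=0)\neq\sigma_C^2$, then
\begin{equation}\label{eq:kappa}
\kappa=\frac{\Cov(B,C\mid D=0)}{\Var(C\mid D=0)-\Var(C)} .
\end{equation}
\end{proposition}

The result needs neither positivity nor continuity of $p$. Of the final shock, its proof uses only $\E[\varepsilon_{n+1}\mid Y^n,\alpha,D]=0$. Equation \eqref{eq:stein} comes from the identity of Stein (1981), and \eqref{eq:kappa} is in the spirit of the selection formulas of Aitken (1934). Ban, Chen and K\'edagni (2026) also draw identifying information from pre-trends, in their case to recover the autoregressive coefficient.

\begin{example}[Threshold rules and Gaussian learning]
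Let $D=\mathbf 1\{\pi'X+\zeta>0\}$, where $\zeta$ is any function of $(Y_0,\xi)$ as in Example \ref{ex:rules}. The index is $(c'\pi/c'c)\,C$ plus a term independent of $C$, so $\Delta_C\neq0$ whenever $c'\pi\neq0$. A suitable contrast thus exists unless all entries of $\pi$ are equal. If $C$ and the index are jointly normal, as in Section 5 of MTT, truncation strictly lowers the variance of $C$ and \eqref{eq:kappa} applies.

For instance, suppose a Bayesian unit has a normal private prior for $\alpha$, with a variance common to all units. It takes the treatment when its forecast of $Y_{n+1}(0)$ is below a private threshold, which may be correlated with $\alpha$ and with its gain. The forecast puts weight $\gamma^{\,n+1-s}+b$ on $X_s$, where $b$ is the weight used in updating. These weights are unequal when $\gamma\notin\{0,1\}$. Then \eqref{eq:corr} recovers $\ATT$, although parallel trends and sequential exchangeability may both fail.\hfill$\square$
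\end{example}

\section{Conclusion}\label{sec:conc}

When sequential exchangeability holds only given a fixed effect, unrestricted effects on the treated can be identified in a short panel without knowing which features of the past drive treatment. It is enough that the number of such features be less than half the number of pre-treatment periods, and this bound is sharp.

The result has limits. It relies on independent shocks and on a common pre-treatment window. Units that have private information and update exactly under log-independent shocks need not have feedback of any fixed dimension. Finally, the general argument uses deconvolution, and we have not studied the rates at which the effects can be estimated.

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Proofs in Section \ref{sec:id}}\label{app:A}

\begin{proof}[Proof of Lemma \ref{lem:first}]
Let $\perp$ denote the residual from linear projection on $(1,Y_0)$, and set $q\equiv\Var(\alpha^\perp)$ and $\sigma^2\equiv\Var(\varepsilon_t)>0$. We use an equal-variance restriction, as in Ahn and Schmidt (1995). Since $Y_1^\perp=\alpha^\perp+\varepsilon_1$ and $Y_2^\perp-\gamma Y_1^\perp=\alpha^\perp+\varepsilon_2$, for any $b\in\R$,
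\[
\Var(Y_2^\perp-bY_1^\perp)-\Var(Y_1^\perp)=(\gamma-b)\{2q+(\gamma-b)(q+\sigma^2)\}.
\]
The left side is an observed quadratic in $b$. Its roots are $\gamma$ and $\gamma+2q/(q+\sigma^2)$, so $\gamma$ is the smaller root. Then $U_t$ is observed, $\theta_s=\E[U_s-U_1]$ for $s\leq n$, and $X$ is observed. So far we have used only $n\geq2$.

By independence and $\E\varepsilon_3=0$,
\begin{equation}\label{eq:kot}
\frac{\E[(X_1-X_3)e^{i\omega(X_1-X_2)}]}{\E[e^{i\omega(X_1-X_2)}]}
=\frac{\E[\varepsilon_1e^{i\omega\varepsilon_1}]}{\chi(\omega)}=-i\,\frac{\chi'(\omega)}{\chi(\omega)} .
\end{equation}
Together with $\chi(0)=1$, this determines $\chi$ and hence $f$. Dividing the characteristic function of $(Y_0,X_1)$ by $\chi$ gives that of $(Y_0,\alpha)$.

On $\{D^t=0\}$ the vector $(X,V_t,U_t)$ is observed, $U_t=m_t(\alpha)+\varepsilon_t$, and $\varepsilon_t$ is independent of $(X,V_t,\alpha,D^t)$. Dividing the Fourier transform of its distribution on this event by $\chi$ gives that of $(X,V_t,m_t(\alpha))$. The same argument applies to $(Y^n,U_t)$ on $\{D^t=(d^{t-1},0)\}$.
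\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:set}]
Given $Y_0=y_0$, the density of $(X,\alpha+\theta)$ on $\{D=0\}$ at $(x,a+\theta)$ is $g(a\mid y_0)L(x\mid a)p(x,y_0,a)$. In a structure with the same $f$ and $g$, time effect $\theta-\delta$ and rule $\widetilde p$, the corresponding density at the same point is
\[
g(a+\delta\mid y_0)\,L(x\mid a+\delta)\,\widetilde p(x,y_0,a+\delta).
\]
The two agree exactly when \eqref{eq:alt} holds. Lemma \ref{lem:first} and $\widetilde p\leq1$ now give the converse statement.

For the direct statement, keep $\gamma$, $\theta_1,\dots,\theta_n$ and the distribution of $(Y_0,\alpha,\varepsilon^{n+1})$. Use independent randomness to set $D=0$ with probability $\widetilde p(X,Y_0,\alpha)$. The distribution of $Y^n$ is unchanged, and so is that of $(Y^n,Y_{n+1})$ on $\{D=0\}$. Hence the distribution of $Y^n$ on $\{D=1\}$ is unchanged as well. On $\{D=1\}$, draw the treated outcome from the original distribution of $Y_{n+1}$ given $(Y^n,D=1)$. On $\{D=0\}$, set it equal to the untreated outcome. The new structure is equivalent and satisfies Assumption \ref{as:ar}. Finally, $\ATT=\E[Y_{n+1}-Y_{n+1}(0)]/\Pr\{D=1\}$, and $\E[Y_{n+1}(0)]$ has fallen by $\delta$.
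\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:logind}]
Write $\ell\equiv\log f$, and suppose \eqref{eq:logind} holds with some $c_j\neq0$. The function $P(\omega)\equiv\sum_jc_je^{i\omega a_j}$ is entire and not identically zero, so its zeros are isolated.

(i) Here $\ell$ is a tempered distribution, and $P\widehat\ell$ is supported at the origin. Choose $\eta>0$ such that $P(\omega)\neq0$ for $0<|\omega|<\eta$. Then $\widehat\ell$ vanishes on that set. Let $\rho$ be a Schwartz probability density whose Fourier transform has compact support in $(-\eta,\eta)$. One is obtained by squaring and normalizing the inverse transform of a narrow, smooth, even bump function.

The Fourier transform of $\ell*\rho$ is supported at the origin, so $\ell*\rho$ is a polynomial. By dominated convergence it is $o(z^2)$, so it is affine. Jensen's inequality gives $e^{\ell*\rho}\leq f*\rho$, which is integrable. But the exponential of an affine function is not integrable over $\R$, a contradiction.

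(ii) Merge identical components, and let $\bar\sigma^2$ be the largest component variance. Among the components with variance $\bar\sigma^2$, take the one with the largest mean. The ratio of any other component to this one decays at least exponentially as $z\to\infty$, along with its first two derivatives. The same holds as $z\to-\infty$ if we take the smallest mean instead. Hence $h\equiv\ell''+\bar\sigma^{-2}$ is integrable. It is nonzero because $f$ is not normal. Differentiating \eqref{eq:logind} twice and using $\sum_jc_j=0$ gives $\sum_jc_jh(\cdot-a_j)=0$, so $P\widehat h=0$. Since $\widehat h$ is continuous, it vanishes everywhere, a contradiction.
\end{proof}

The proof of Theorem \ref{thm:main} uses two further lemmas.

\begin{lemma}[Dimension]\label{lem:dim}
Let $\psi_1,\dots,\psi_n:\R\to\R^n$ have regular components. Suppose $\Psi(x)\equiv\sum_s\psi_s(x_s)$ is constant on the level sets of a continuous map $W:\R^n\to\R^d$ with $d<n$. Then $c'\psi_s$ is constant for some $s$ and some $c\neq0$.
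\end{lemma}

\begin{proof}
Suppose not. For each $s$, let $O_s$ be the complement of a finite set on which $\psi_s$ is continuously differentiable. The derivatives $\dot\psi_s(z)$, $z\in O_s$, span $\R^n$. Otherwise some nonzero $c$ would be orthogonal to all of them, and $c'\psi_s$ would be constant by continuity. We can therefore choose $z_s\in O_s$ successively so that $\dot\psi_1(z_1),\dots,\dot\psi_n(z_n)$ are linearly independent.

These vectors are the columns of the Jacobian of $\Psi$ at $(z_1,\dots,z_n)$. Hence $\Psi$ is one-to-one on a neighborhood of that point, and so is $W$. By Brouwer's invariance of domain, a continuous one-to-one map from an open subset of $\R^n$ into $\R^n$ has an open image. Applied to $x\mapsto(W(x),0)\in\R^d\times\R^{n-d}$, this is a contradiction.
\end{proof}

\begin{lemma}[Linking]\label{lem:link}
Let $G$ be a probability measure on a standard Borel space $\mathcal A$, and let $m,\widetilde m$ be one-to-one Borel maps from $\mathcal A$ into another such space. Let $L(x\mid a)=\prod_{s=1}^nf_s(x_s\mid a)$, where each $f_s$ is positive, measurable, and regular in its first argument. Let $r,\widetilde r$ be positive measurable functions on $\R^n\times\mathcal A$ that are continuous in $x$. Suppose that, for almost every $x$, the image of $L(x\mid a)r(x,a)G(da)$ under $m$ equals the image of $L(x\mid a)\widetilde r(x,a)G(da)$ under $\widetilde m$.
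\begin{enumerate}[(i)]
\item The map $\varphi\equiv\widetilde m^{-1}\circ m$ is defined on a set $\mathcal A_0$ with $G(\mathcal A_0)=1$, and it sends atoms of $G$ to atoms of $G$. For each $a\in\mathcal A_0$ there is a constant $J(a)\in(0,\infty)$ such that
\begin{equation}\label{eq:key}
\frac{L(x\mid a)}{L(x\mid\varphi(a))}=J(a)\,\frac{\widetilde r(x,\varphi(a))}{r(x,a)}\qquad\text{for all }x.
\end{equation}
\item Suppose also that every $r(\cdot,a)$ and $\widetilde r(\cdot,a)$ is constant on the level sets of one continuous map $W:\R^n\to\R^d$ with $d<n$. Suppose that, for each $s$, no nontrivial finite combination $\sum_jc_j\log f_s(\cdot\mid a_j)$ with distinct $a_j$ and $\sum_jc_j=0$ is constant. Then $\varphi(a)=a$ for all but finitely many $a\in\mathcal A_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) One-to-one Borel maps between standard Borel spaces have Borel ranges and Borel inverses. Since $Lr$ and $L\widetilde r$ are positive, the hypothesis at a single $x$ shows that the images of $G$ under $m$ and $\widetilde m$ have the same null sets. Thus $m(a)$ lies in the range of $\widetilde m$ for $G$-almost every $a$, and $\varphi$ is defined and one-to-one there. Moreover, the image $G_\varphi$ of $G$ under $\varphi$ has the same null sets as $G$. If $a$ is an atom of $G$, then $\varphi(a)$ is an atom of $G_\varphi$ and hence of $G$.

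Take a version of $dG/dG_\varphi$ that is positive and finite everywhere, and let $J$ be its composition with $\varphi$. The measure $L(x\mid a)\widetilde r(x,a)G(da)$ is then the image under $\varphi$ of
\[
L(x\mid\varphi(a))\,\widetilde r(x,\varphi(a))\,J(a)\,G(da).
\]
For almost every $x$, it is also the image under $\varphi$ of $L(x\mid a)r(x,a)G(da)$, by hypothesis. Because $\varphi$ is one-to-one, the two densities agree for $G$-almost every $a$. By Fubini's theorem there is a set $\mathcal A_0$ of full measure such that, for each $a\in\mathcal A_0$, they agree for almost every $x$. Continuity in $x$ gives \eqref{eq:key}.

(ii) Suppose $\varphi$ moves infinitely many points of $\mathcal A_0$. Choose $a_1,\dots,a_n$ among them so that the $2n$ points $a_j,\varphi(a_j)$ are distinct. This is possible because $\varphi$ is one-to-one, so each choice rules out only finitely many later ones. Let the $j$th component of $\psi_s(z)$ be $\log f_s(z\mid a_j)-\log f_s(z\mid\varphi(a_j))$. By \eqref{eq:key}, $\sum_s\psi_s(x_s)$ is constant on the level sets of $W$. Lemma \ref{lem:dim} then gives $s$ and $c\neq0$ such that $c'\psi_s$ is constant. This is a nontrivial combination of log densities at $2n$ distinct points, with coefficients $(c,-c)$ that sum to zero, contrary to the hypothesis.
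\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Part (a).} Mark the second structure with tildes. By Lemma \ref{lem:first}, the structures share $\gamma$, $\theta_1,\dots,\theta_n$, $f$ and the distribution of $(Y_0,\alpha)$. Let $G(\cdot\mid y_0)$ be the conditional distribution of $\alpha$.

\emph{(The functions $m_t$.)} Fix $t>n$ and write $v=(y_0,u_{n+1},\dots,u_{t-1})$. Let $\lambda$ be the product of the distribution of $Y_0$ and Lebesgue measure on the other coordinates of $v$. The distribution of $(X,V_t,\alpha)$ on $\{D^t=0\}$ is
\[
L(x\mid a)\,r_v(x,a)\,G(da\mid y_0)\,dx\,\lambda(dv),\qquad
r_v(x,a)\equiv p_t(x,v,a)\prod_{n<s<t}f(u_s-m_s(a)).
\]
The same formula holds in the second structure, with $\widetilde r_v$ built from $\widetilde p_t$ and $\widetilde m_s$.

By Lemma \ref{lem:first}, these two measures coincide after $a$ is mapped by $m_t$ and $\widetilde m_t$, respectively. Testing on half-lines with rational endpoints shows that the image measures in the last coordinate agree for almost every $(x,v)$. So for $\lambda$-almost every $v$, Lemma \ref{lem:link}(i) applies to $G(\cdot\mid y_0)$, $r_v$ and $\widetilde r_v$. Fix such a $v$, and let $M$ be the set of points of $\mathcal A_0$ that $\varphi$ moves. We show that $M$ has probability zero, and may assume that it is nonempty.

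First, $f$ is log-independent. If it were not, both structures would satisfy Assumption \ref{as:side}(b). For $a\in M$, the right side of \eqref{eq:key} would then be bounded above and away from zero in $x$. Setting all $x_s$ equal shows that $\log f(z-a)-\log f(z-\varphi(a))$ would be bounded in $z$. Summing over steps of length $|\varphi(a)-a|>0$, and using continuity on one interval of that length, gives $|\log f(z)|=O(|z|)$. By Lemma \ref{lem:logind}(i), $f$ would be log-independent after all.

Next, let $W\equiv(S,\widetilde S)$ combine the two maps that Assumption \ref{as:k} provides for $(t,v)$. It takes values in $\R^{k+\widetilde k}$, and $k+\widetilde k<n$. Lemma \ref{lem:link}(ii) shows that $M$ is finite. If $M$ had positive probability, it would contain an atom $a$. The iterates $a,\varphi(a),\varphi^2(a),\dots$ would all be atoms and so lie in $\mathcal A_0$. They would form a strictly monotone sequence, because $\varphi$ is strictly increasing and $\varphi(a)\neq a$. Then $M$ would be infinite, a contradiction.

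Thus $G(M\mid y_0)=0$. As this holds for almost every $v$, we have $m_t(\alpha)=\widetilde m_t(\alpha)$ almost surely.

\emph{(The rules and the never-treated paths.)} The distribution of $(X,V_t,\alpha)$ is now the same in both structures. Applying $m_t^{-1}$ in Lemma \ref{lem:first} shows that its distribution on $\{D^t=0\}$ is also the same. Hence $p_t=\widetilde p_t$ almost surely.

By Assumption \ref{as:ar}(b), the shocks $\varepsilon_t,\dots,\varepsilon_T$ are i.i.d.\ and independent of $(X,V_t,\alpha,D^t)$. So \eqref{eq:ar} determines the distribution of $Y^T(0)$ on $\{D^t=0\}=\{T^*>t\}$, as well as its unconditional distribution. Differencing over $t$ gives the distribution of $(Y^T(0),T^*)$.

\emph{(General treatment histories.)} The distribution of $(Y^n,\alpha,D^t)$ is the same in both structures for $t=n$. Suppose this holds at $t-1$. Lemma \ref{lem:first} and $m_t^{-1}$ give the distribution of $(Y^n,\alpha)$ on $\{D^t=(d^{t-1},0)\}$. Subtracting it from the distribution on $\{D^{t-1}=d^{t-1}\}$ gives the distribution on $\{D^t=(d^{t-1},1)\}$. So the claim holds at $t$. On the last event, $\tau_t(d^{t-1})=U_t-m_t(\alpha)-\varepsilon_t$, and therefore
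\[
\ATT_t(d^{t-1},y^n)=\E[U_t-m_t(\alpha)\mid D^t=(d^{t-1},1),\,Y^n=y^n].
\]
Both terms on the right agree across the two structures.

\emph{Part (b).} We may assume $k\leq n$. Let $\alpha$ be independent of $Y_0$, with logistic density $g$. In the first structure, set all treatment effects to zero and let
\[
p(x,a)=\eta\prod_{s\leq k}\frac{f(x_s-a-\delta)}{f(x_s-a)}
\]
for a constant $\eta>0$. Formula \eqref{eq:alt} gives
\[
\widetilde p(x,a+\delta)=\eta\,\frac{g(a)}{g(a+\delta)}\prod_{s>k}\frac{f(x_s-a)}{f(x_s-a-\delta)} .
\]
Since $\log f$ and $\log g$ are Lipschitz, every ratio is bounded above and away from zero. For small $\eta$, both rules are at most $1/2$ and bounded away from zero. The first depends on $k$ coordinates of $x$, and the second on $n-k\leq\widetilde k$. Lemma \ref{lem:logind}(i) shows that $f$ is log-independent. The direct statement of Proposition \ref{prop:set} supplies the second structure and its $\ATT$.
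\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tv}]
The Anderson--Hsiao moment gives $\gamma=\Cov(Y_0,Y_2-Y_1)/\Cov(Y_0,Y_1-Y_0)$. Formula \eqref{eq:kot}, with permuted indices, identifies $f_s$ for each $s\leq n$. For distinct $t,t'>n$, let $N$ be $U_t-U_{t'}$ centered among the never treated. On $\{T^*=\infty\}$ we have $N=\varepsilon_t-\varepsilon_{t'}$, and these shocks are independent of $(\alpha,T^*)$. Hence
\[
\frac{\E[Ne^{i\omega U_t}\mid T^*=\infty]}{\E[e^{i\omega U_t}\mid T^*=\infty]}=-i\,\frac{\chi_t'(\omega)}{\chi_t(\omega)}
\]
on a dense set of $\omega$, where $\chi_t$ is the characteristic function of $f_t$. By continuity this identifies $f_t$. The remaining conclusions of Lemma \ref{lem:first} follow as before. The proof of Theorem \ref{thm:main}(a) then applies with $f_s(z\mid a)=f_s(z-a)$ in Lemma \ref{lem:link}.
\end{proof}

\section{Proofs in Section \ref{sec:learn}}\label{app:B}

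\begin{proof}[Proof of Proposition \ref{prop:bayes}]
Write $\ell\equiv\log f$.

$(2\Rightarrow3)$. Let $h=(h_1,\dots,h_k)$ be a basis for the span of the translates of $\ell$. For each $a$, $\log L(x\mid a)$ is a linear function of $S(x)\equiv\sum_sh(x_s)$.

$(3\Rightarrow1)$. Set $p(x,a)\equiv\frac12\min_{|\delta|\leq1}R_\delta(x,a)$. This function is positive, continuous, at most $1/2$, and constant on the level sets of $S$. For every $|\delta|\leq1$, the rule \eqref{eq:alt} has the same four properties. By Proposition \ref{prop:set}, each time effect in $[\theta-1,\theta+1]$ belongs to an equivalent structure in $\mathcal F_{n,k}$.

$(1\Rightarrow2)$. We show that statement 2 follows from a failure of local identification at any one $n\geq\max\{3,2k+1\}$. This also proves the last claim of the proposition. Let equivalent structures have time effects $\theta-\delta_j$, with $0\neq\delta_j\to0$. For each $j$, the converse in Proposition \ref{prop:set} gives a value of $y_0$ at which \eqref{eq:alt} holds for almost every $(x,a)$. By continuity in $x$, for almost every $a$ the function $R_{\delta_j}(\cdot,a)$ is constant on the level sets of a continuous map into $\R^{2k}$ that does not depend on $a$. By continuity of $R_{\delta_j}$ in $a$, this holds for every $a$.

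Fix any $a_1,\dots,a_n$. Lemma \ref{lem:dim} gives a unit vector $c^j$ such that $H_j(z)\equiv\sum_ic^j_i\,\ell(z-a_i)$ has constant increments $H_j(z)-H_j(z-\delta_j)$. Consequently,
\[
H_j(z+N\delta_j)+H_j(z-N\delta_j)=2H_j(z)\qquad\text{for all }z\text{ and all integers }N.
\]
Along a subsequence, $c^j$ converges to a unit vector $c$, and $H_j$ converges locally uniformly to $H\equiv\sum_ic_i\,\ell(\cdot-a_i)$. Given $u\in\R$, choose integers $N_j$ with $N_j\delta_j\to u$. In the limit, $H(z+u)+H(z-u)=2H(z)$, so the continuous function $H$ is affine. Any $n$ translates of $\ell$ are therefore linearly dependent modulo affine functions, and the span of all translates has dimension at most $n+1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:normal}]
The first paragraph of the proof of Lemma \ref{lem:first} shows that $B$ and $C$ are observed. Let $\varepsilon\equiv(\varepsilon_1,\dots,\varepsilon_n)'\sim N(0,\sigma^2I)$, and let $\iota$ be the vector of ones. Then $C=c'\varepsilon$ and $\sigma_C^2=\sigma^2c'c$. If $c'\pi=0$, then $C$ would be independent of $(\pi'X,Y_0,\alpha)$ and hence of $D$. So $c'\pi\neq0$, and we can define
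\[
\kappa\equiv-\frac{\iota'\pi}{n\,c'\pi},\qquad e\equiv\frac\iota n+\kappa c .
\]
These satisfy $e'\pi=0$ and $\sigma^2e'c=\kappa\sigma_C^2$.

\emph{(The moment condition.)} On $\{D=0\}$ we have $B-\theta-\kappa C=\varepsilon_{n+1}-e'\varepsilon$. Moving $\varepsilon$ in the direction $e$ does not change $p\equiv p(X,Y_0,\alpha)$. Condition on $(Y_0,\alpha)$ and on the part of $\varepsilon$ orthogonal to $e$, and integrate by parts in the remaining normal coordinate. This gives
\[
\E[p\cdot e'\varepsilon\cdot w(C)]=\sigma^2e'c\;\E[p\,w'(C)]=\kappa\sigma_C^2\,\E[p\,w'(C)].
\]
Together with $\E[(1-D)\varepsilon_{n+1}w(C)]=0$, this is \eqref{eq:stein}.

\emph{(Uniqueness.)} Taking $w=1$ gives $\theta=\E[B\mid D=0]-\kappa\,\E[C\mid D=0]$. Two distinct solutions must therefore differ in $\kappa$. Subtracting their equations yields a constant $\mu$ such that
\[
\E[(C-\mu)w(C)-\sigma_C^2w'(C)\mid D=0]=0
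\]
for all admissible $w$. Take $w(z)=e^{i\omega z}$, through its real and imaginary parts. The characteristic function $\chi_0$ of $C$ given $D=0$ then solves $\chi_0'(\omega)=(i\mu-\sigma_C^2\omega)\chi_0(\omega)$, so this distribution is $N(\mu,\sigma_C^2)$. Its density with respect to $N(0,\sigma_C^2)$ is $\Pr\{D=0\mid C\}/\Pr\{D=0\}$, which is bounded. This forces $\mu=0$ and makes $C$ independent of $D$, a contradiction.

\emph{(The formulas.)} We have $\E[B]=\theta+\Pr\{D=1\}\ATT$ and $\E[C]=0$. Substituting the expression for $\theta$,
\begin{align*}
\Pr\{D=1\}\ATT&=\E[B]-\E[B\mid D=0]-\kappa\big(\E[C]-\E[C\mid D=0]\big)\\
&=\Pr\{D=1\}(\Delta_B-\kappa\Delta_C),
\end{align*}
which is \eqref{eq:corr}. Taking $w(z)=z-\E[C\mid D=0]$ in \eqref{eq:stein} gives \eqref{eq:kappa}.
\end{proof}

\section*{References}
\small

Acemoglu, D., S. Naidu, P. Restrepo and J. A. Robinson (2019). Democracy does cause growth. \emph{Journal of Political Economy} 127, 47--100.

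Ahn, S. C. and P. Schmidt (1995). Efficient estimation of models for dynamic panel data. \emph{Journal of Econometrics} 68, 5--27.

Aitken, A. C. (1934). Note on selection from a multivariate normal population. \emph{Proceedings of the Edinburgh Mathematical Society} 4, 106--110.

Anderson, T. W. and C. Hsiao (1982). Formulation and estimation of dynamic models using panel data. \emph{Journal of Econometrics} 18, 47--82.

Arellano, M. and S. Bond (1991). Some tests of specification for panel data. \emph{Review of Economic Studies} 58, 277--297.

Arkhangelsky, D. and D. Hirshberg (2023). Large-sample properties of the synthetic control method under selection on unobservables. Working paper.

Ashenfelter, O. and D. Card (1985). Using the longitudinal structure of earnings to estimate the effect of training programs. \emph{Review of Economics and Statistics} 67, 648--660.

Ban, K., Z. Chen and D. K\'edagni (2026). Difference-in-differences models in the presence of time-varying mediators and lagged outcomes. arXiv:2608.18375.

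Barndorff-Nielsen, O. and K. Pedersen (1968). Sufficient data reduction and exponential families. \emph{Mathematica Scandinavica} 22, 197--202.

Bonhomme, S. (2025). Back to feedback: Dynamics and heterogeneity in panel data. arXiv:2512.17576.

Bonhomme, S., K. Dano and B. S. Graham (2025). Moment restrictions for nonlinear panel data models with feedback. arXiv:2506.12569.

Botosaru, I. and L. Liu (2026). Event studies with feedback. arXiv:2601.05493.

Chamberlain, G. (2022). Feedback in panel data models. \emph{Journal of Econometrics} 226, 4--20.

Deaner, B. (2018). Proxy controls and panel data. arXiv:1810.00283.

Ferguson, T. S. (1962). Location and scale parameters in exponential families of distributions. \emph{Annals of Mathematical Statistics} 33, 986--1001.

Hu, Y. and M. Shum (2012). Nonparametric identification of dynamic models with unobserved state variables. \emph{Journal of Econometrics} 171, 32--44.

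Ishimaru, S. (2026). Estimating treatment effects in panel data without parallel trends. arXiv:2601.08281.

Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. \emph{Pacific Journal of Mathematics} 20, 69--76.

Marx, P., E. Tamer and X. Tang (2024). Heterogeneous treatment effects via dynamic panel data methods. arXiv:2410.19060.

Okubo, S. (2026). Panel conditioning in fixed-effects models: Identification and bias propagation. arXiv:2609.28871.

Reiers{\o}l, O. (1950). Identifiability of a linear relation between variables which are subject to error. \emph{Econometrica} 18, 375--389.

Robins, J. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. \emph{Mathematical Modelling} 7, 1393--1512.

Sasaki, Y. (2015). Heterogeneity and selection in dynamic panel data. \emph{Journal of Econometrics} 188, 236--249.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Annals of Statistics} 9, 1135--1151.

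Zhang, W. (2026). Causal inference under dynamic selection and latent heterogeneity. arXiv:2609.17170.

\end{document}
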